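# Inference beyond Treewidth in Quasi-Bayesian Networks with Binary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's method for evaluating influence diagrams works with quasi-Bayesian networks, in which a few tables need not sum to one. It uses the normalization of the other tables to prune barren nodes. This paper asks whether normalization has any computational value left after pruning.

We first answer the question exactly for linear schemes. These are methods, variable elimination among them, that combine vectors bilinearly along a fixed tree and are correct for all tables. The shortest possible message across any cut is given by a count of directed-path patterns, and one scheme attains this count at every cut of a given tree.

The count leads to a parameter called chain width. It is at most the treewidth of the moral graph plus one. With binary nodes it can be 2 when the treewidth is linear in the number of nodes. A pruned network with $n$ nodes, at most $q$ values per node and chain width $k$ can be evaluated in $(qn)^{O(k)}$ steps, whatever its tables. Every linear scheme needs a message of length at least $2^{(k-1)/10}$, and no algorithm removes $k$ from the exponent of $n$ unless FPT = W[1].

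**Keywords:** Bayesian networks, influence diagrams, barren nodes, treewidth, post-dominators.

## 1 Introduction

Exact inference in a Bayesian network usually has two stages. Barren nodes are pruned first (Shachter 1986). The remaining variables are then eliminated, at a cost exponential in the treewidth of the moral graph. Only the first stage uses the fact that conditional probabilities sum to one.

Zhang (1996) makes this division explicit. He reduces influence diagram evaluation to inference in *quasi-Bayesian networks*, whose nodes are either random, with normalized tables, or quasi-random, with unnormalized ones. Childless random nodes are pruned. After that, variable elimination treats the two kinds of node alike.

Is anything lost by treating them alike? Results on the necessity of bounded treewidth (Chandrasekaran et al 2008, Kwisthout et al 2010) might suggest that nothing is. This paper shows that the loss can be exponential. There is a class of binary networks, with nothing to prune, on which inference takes polynomial time for all conditional probability tables. On the same graphs it is #P-hard if the tables may be unnormalized or the nodes may have three values.

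The reason is that, after a change of basis, one value of every variable can be made to mean "this variable is not asked about". Pruning then applies separately to each entry of a message, and many entries vanish. We prove that no linear scheme can compress the surviving entries further. We also identify the source of superpolynomial savings: chains of binary nodes in which each node post-dominates the preceding one.

Section 2 fixes the definitions and Section 3 describes the change of basis. Section 4 determines the optimal message lengths. Section 5 introduces chain width and gives the algorithm. Section 6 presents an example and the hardness results, Section 7 discusses earlier work, and Section 8 concludes.

## 2 Quasi-Bayesian networks

A *quasi-Bayesian network* is an acyclic directed graph on a set $X$ of $n$ nodes, with a nonempty set $R\subseteq X$ of *quasi-random* nodes. The other nodes are *random*. Each node $x$ has a set of parents $\pi_x$, a frame $\Omega_x=\{0,\dots,q_x-1\}$ with $2\le q_x\le q$, and a non-negative table $\phi_x$ over its *family* $\{x\}\cup\pi_x$. The table of a random node sums to one over $\Omega_x$ for every configuration of the parents. Tables meeting these conditions are *legal*. A node is *binary* if $q_x=2$.

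We write $\Omega_A$ for the set of configurations of $A\subseteq X$. The task is to compute

$$Z=\sum_{\xi\in\Omega_X}\prod_{x\in X}\phi_x(\xi).$$

This covers the usual queries. To observe a node, multiply its table by an indicator and put the node in $R$. To compute the expectation of a value function $f_v$, make $v$ a binary quasi-random node whose table is $f_v(\pi_v)$ at $v=1$ and zero at $v=0$.

Deleting a childless random node leaves $Z$ unchanged. We therefore assume throughout that the network is *pruned*: every node has a directed path, possibly of length zero, to $R$.

The *moral graph* joins any two nodes that lie in a common family. Tree decompositions and treewidth always refer to this graph.

### 2.1 Linear schemes

A *dtree* (Darwiche 2001) is a rooted full binary tree whose leaves are the nodes of the network. We identify each vertex of the dtree with the set $A\subseteq X$ of leaves below it.

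Fix the graph, the frames and $R$. A *linear scheme* attaches a real vector of fixed length, called a message, to each vertex of a dtree, subject to three rules.

1. The message at a leaf $x$ is an arbitrary function of $\phi_x$.
2. The message at an inner vertex is a fixed bilinear function of the messages at its two children.
3. For all legal tables, the message at the root is the number $Z$.

Multiplying two factors and summing out variables is bilinear. Hence variable elimination and the inward pass of junction tree propagation are linear schemes. The definition also permits negative numbers, changes of basis and linear compression of messages.

## 3 Technical preparations

This section rewrites the messages of variable elimination in a basis that contains the constant function.

### 3.1 A change of basis

Let $\delta_a$ be the indicator function of the value $a$. On each frame define

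$$e_0=1,\qquad c_0=\delta_0,\qquad e_a=\delta_a,\qquad c_a=\delta_a-\delta_0\qquad(a\ne0).$$

These are dual bases:

$$\sum_t e_a(t)c_b(t)=\begin{cases}1&\text{if }a=b,\\0&\text{otherwise.}\end{cases}\tag{1}$$

Set $a\circ0=0\circ a=a\circ a=a$, and leave $a\circ b$ undefined when $a$ and $b$ are distinct and nonzero. Then $e_ae_b=e_{a\circ b}$ if $a\circ b$ is defined, and $e_ae_b=0$ otherwise.

A set $A\subseteq X$ divides the network into two *sides*, $A$ and $X\setminus A$. An arc *crosses* if its ends lie on different sides. The *boundary* $\partial A$ consists of the nodes, on either side, from which a crossing arc leaves. In particular, $\partial A\setminus A$ is the set of outside parents of nodes in $A$.

A *pattern* for $A$ is a configuration $\sigma\in\Omega_X$ that is zero outside $\partial A$. Its *support* is $D(\sigma)=\{x:\sigma_x\neq0\}$. Define

$$F_A(\sigma)=\sum_{\xi\in\Omega_{A\cup\partial A}}\ \prod_{x\in A}\phi_x(\xi)\,e_{\sigma_x}(\xi_x)\prod_{y\in\partial A\setminus A}c_{\sigma_y}(\xi_y).\tag{2}$$

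When $\sigma_x=a\ne0$, the side containing $x$ observes $x=a$, and the other side takes the difference between setting $x$ to $a$ and setting it to $0$. When $\sigma_x=0$, the side containing $x$ does not observe it, and the other side sets it to $0$. The only pattern for $X$ is zero, and $F_X(0)=Z$.

### 3.2 Combining messages

Let $A_0,A_1,A_2$ partition $X$, where $A_0$ may be empty. Patterns $\sigma^0,\sigma^1,\sigma^2$ for these sets are *compatible* if

$$\sigma^i_x=\sigma^j_x\circ\sigma^l_x\qquad\text{whenever }x\in A_i\text{ and }\{i,j,l\}=\{0,1,2\}.$$

**Proposition 1** *For every pattern $\sigma^0$ for $A_1\cup A_2$,*

$$F_{A_1\cup A_2}(\sigma^0)=\sum F_{A_1}(\sigma^1)F_{A_2}(\sigma^2),\tag{3}$$

*where the sum ranges over the pairs $\sigma^1,\sigma^2$ compatible with $\sigma^0$.*

**Proof:** For $i=1,2$ let $I_i=\partial A_i\setminus A_i$. Expand in the basis $e$ with respect to the variables in $I_i$:

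$$\prod_{x\in A_i}\phi_x=\sum_{\alpha^i\in\Omega_{I_i}}G_i^{\alpha^i}(\xi_{A_i})\prod_{y\in I_i}e_{\alpha^i_y}(\xi_y).$$

By (1), $F_{A_i}(\sigma^i)$ is the sum over $\xi_{A_i}$ of $G_i^{\alpha^i}\prod_{x\in A_i}e_{\sigma^i_x}$, where $\alpha^i$ is the restriction of $\sigma^i$ to $I_i$.

Substitute both expansions into (2) for $A_1\cup A_2$, extending each $\alpha^i$ by zeros. Summing over a boundary variable $y\in A_0$ gives 1 if $\sigma^0_y=\alpha^1_y\circ\alpha^2_y$, and 0 otherwise. A variable $x\in A_1$ receives the factor $e_{\sigma^0_x}e_{\alpha^2_x}$. This is either zero or $e_{\sigma^1_x}$ with $\sigma^1_x=\sigma^0_x\circ\alpha^2_x$. The same holds with 1 and 2 exchanged. The surviving pairs $\alpha^1,\alpha^2$ thus correspond one to one with the compatible pairs, and each contributes the stated product. □

Taking $A_0=\emptyset$ gives

$$Z=\sum_\sigma F_A(\sigma)F_{X\setminus A}(\sigma).\tag{4}$$

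## 4 The rank theorem

Normalization has not been used in the change of basis. This section determines which terms of (4) it removes and shows that the remaining terms are all needed.

### 4.1 Live patterns

Given a pattern $\sigma$ for $A$, let $S_A(\sigma)$ be the set of nodes of $A$ that have a directed path inside $A$ to $(D(\sigma)\cup R)\cap A$. We call $\sigma$ *$A$-supported* if every node of $D(\sigma)\setminus A$ has a child in $S_A(\sigma)$. It is *live* if it is both $A$-supported and $(X\setminus A)$-supported. Let $N(A)$ be the number of live patterns.

In words, a pattern is live if every node of its support can cross to the other side and reach, within that side, a node of the support or of $R$.

For instance, take a binary path $x_1\to\dots\to x_s$ with $R=\{x_s\}$, and let $A$ consist of the odd-numbered nodes. There are $2^{s-1}$ patterns. Only $s$ of them are live, namely those whose support is a final segment of $x_1,\dots,x_{s-1}$.

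**Proposition 2** *If $\sigma$ is not $A$-supported, then $F_A(\sigma)=0$ for all legal tables.*

**Proof:** A node $x\in A\setminus S_A(\sigma)$ is random, has $e_{\sigma_x}=1$, and has no child in $S_A(\sigma)$. Sum these nodes out of (2) in reverse topological order. Each contributes the factor 1.

By assumption, some $y\in D(\sigma)\setminus A$ has no child in $S_A(\sigma)$. The variable $\xi_y$ now occurs only in $c_{\sigma_y}(\xi_y)$, which sums to zero. □

**Proposition 3** *If $\sigma^0$ is live, then $\sigma^1$ and $\sigma^2$ are live in every nonzero term of (3).*

**Proof:** By Proposition 2, $\sigma^i$ is $A_i$-supported for $i=1,2$. By assumption this also holds for $i=0$. By symmetry it suffices to show that $\sigma^1$ is $(A_0\cup A_2)$-supported.

Write $D_i=D(\sigma^i)$. Compatibility implies that a node of $A_i$ lies in $D_i$ exactly when it lies in at least one of the other two supports.

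Let $x\in D_1\cap A_1$. Then $x\in D_j$ for some $j\in\{0,2\}$. So a path leaves $x$, runs inside $A_j$, and ends at some $y\in(D_j\cup R)\cap A_j$. If $y\in D_1\cup R$, we are done. Otherwise $y\in D_{2-j}$, and the path can be continued inside $A_{2-j}$ in the same way. The graph is acyclic, so the process ends, and it ends in $D_1\cup R$. □

### 4.2 Independence of live patterns

**Proposition 4** *As the tables of $A$ range over all legal choices, the vectors $(F_A(\tau))_{\tau\text{ live}}$ span $\mathbb R^{N(A)}$.*

**Proof:** The vector is linear in each table separately. Its span is therefore unchanged if each table may be any linear combination of legal tables. For a quasi-random node this allows every function. For a random node $x$ it allows, in particular, every function that sums to zero over $\Omega_x$, since such a function is a multiple of the difference of two legal tables.

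Fix a live pattern $\sigma$. Put $D=D(\sigma)$, $T=(D\cup R)\cap A$ and $S=S_A(\sigma)$. For $x\in S$ let

$$g_x=\prod_{y\in\pi_x\cap(S\setminus T)}\delta_0(\xi_y)\prod_{y\in\pi_x\cap(D\setminus A)}e_{\sigma_y}(\xi_y).$$

Choose

$$\phi_x=\begin{cases}g_x\,c_{\sigma_x}(\xi_x)&\text{if }x\in T,\\ g_x\,(\delta_0-\delta_1)(\xi_x)&\text{if }x\in S\setminus T,\\ \delta_0(\xi_x)&\text{if }x\in A\setminus S.\end{cases}$$

These choices are allowed, because a random node in $T$ has $\sigma_x\ne0$.

Every $y\in S\setminus T$ has a child in $S$. Its factor $\delta_0-\delta_1$ is therefore multiplied by $\delta_0$ and becomes $\delta_0=c_{\sigma_y}$. Every $y\in D\setminus A$ also has a child in $S$, so the factor $e_{\sigma_y}$ occurs. Repeating an indicator has no effect, and hence

$$\prod_{x\in A}\phi_x=\prod_{x\in A}c_{\sigma_x}(\xi_x)\prod_{y\in\partial A\setminus A}e_{\sigma_y}(\xi_y).$$

By (1), $F_A(\tau)$ is 1 for $\tau=\sigma$ and 0 otherwise. So the span contains every unit vector. □

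### 4.3 The rank theorem

**Theorem 1** (The Rank Theorem) *Fix the graph, the frames, $R$ and a dtree.*

1. *In every linear scheme on this dtree, the message at each vertex $A$ has length at least $N(A)$.*
2. *One linear scheme has length exactly $N(A)$ at every vertex. It can be constructed and run in a number of steps polynomial in the total table size and in the largest $N(A)$.*

**Proof:** The first item is trivial at the root, so let $A\ne X$. By Proposition 2, equation (4) may be restricted to live patterns. By Proposition 4, there are $N(A)$ legal settings of the tables of $A$ whose vectors are independent, and likewise for $X\setminus A$. The matrix of values of $Z$ on pairs of these settings is a product of two invertible matrices, so it has rank $N(A)$.

In a linear scheme, $Z$ is a linear function of the message at $A$, with coefficients that depend only on the tables outside $A$. The rank is therefore at most the length of that message.

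For the second item, keep $F_A(\sigma)$ for live $\sigma$ only. Use (2) at the leaves and (3) at the inner vertices. This is correct by Proposition 3, and (3) can be evaluated by inspecting all triples of live patterns.

It remains to list the live patterns. The condition for a node to have a nonzero value refers only to its descendants. So assign values in reverse topological order. Every valid partial assignment can be completed with zeros, and the search has no dead ends. □

The following observation helps in counting. For a directed path $P$ ending in $R$, let $\operatorname{cr}(P)$ be the set of nodes that $P$ leaves by a crossing arc.

**Lemma 1** *A pattern is live if and only if its support is a union of sets $\operatorname{cr}(P)$.*

**Proof:** After a crossing arc, a path stays on one side until it reaches its end or the next node of $\operatorname{cr}(P)$. So every such union meets the definition.

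Conversely, start from a node of a live support $D$ and repeatedly follow the paths supplied by the definition until $R$ is reached. This gives a path $P$ such that $\operatorname{cr}(P)$ contains the starting node and is contained in $D$. □

The network is pruned, so every crossing arc extends to a path to $R$. Hence all patterns with support $\partial A$ are live, and

$$\prod_{x\in\partial A}(q_x-1)\ \le\ N(A)\ \le\ \prod_{x\in\partial A}q_x.\tag{5}$$

The right side is the length of the ordinary message, and it is attained when all nodes are quasi-random. Thus normalization saves a linear scheme at most one value per variable. The saving can be superpolynomial only through binary nodes.

## 5 Evaluating networks

This section expresses the size of $N(A)$ in graphical terms and shows how to find a good dtree.

### 5.1 Guards and chain width

A node $y\ne x$ *guards* $x$ if every directed path from $x$ to $R$ contains $y$. This is the post-dominance relation of flow graphs (see Lengauer and Tarjan 1979). It is transitive, every guard of $x$ is a descendant of $x$, and nodes in $R$ have no guards.

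If $y$ guards $x$, then $y$ guards every node that precedes it on a path from $x$. Otherwise two paths could be joined so as to avoid $y$. It follows that of any two guards of $x$, one guards the other.

Write $x\prec y$ if $y$ guards $x$ and $y$ is binary. This is a partial order in which the elements above any node form a chain. For $W\subseteq X$, let $\mu(W)$ be the number of minimal elements of $W$. Equivalently, $\mu(W)$ is the size of a largest antichain in $W$, or the least number of chains that cover $W$. The function $\mu$ is monotone and subadditive.

The *chain width* of the network is the least $k$ for which there is a tree decomposition with $\mu(W)\le k$ for every bag $W$.

Chain width is at most the treewidth plus one. Equality holds if no node is binary or if all nodes are quasi-random. A few additional quasi-random nodes have a limited effect.

**Proposition 5** *Making $r$ further nodes of a pruned network quasi-random multiplies its chain width by at most $r+1$.*

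**Proof:** Let $U(x)$ be the set of new quasi-random nodes reachable from $x$, counting $x$ itself. Along a chain these sets decrease, so they take at most $r+1$ values. It suffices to show that if $x\prec y$ and $U(x)=U(y)$, then $y$ still guards $x$.

Suppose a path from $x$ to some $z\in U(x)$ avoids $y$. Extend it to the old set $R$. The extension must meet $y$, so $y$ is a proper descendant of $z$. This contradicts $z\in U(y)$. □

### 5.2 Counting live patterns

Call a boundary node *plain* if it is random and all its children lie on the other side. A plain node on a path $P$ to $R$ always belongs to $\operatorname{cr}(P)$.

**Proposition 6** *If $m=\mu(\partial A)$, then $2^{m/5}\le N(A)\le(2qn)^{2m}$.*

**Proof:** The case $m=0$ is trivial. Otherwise the order $\prec$ makes $\partial A$ a forest with $m$ leaves.

*Upper bound.* Suppose that $x$ is the only element immediately below $y$ in this forest. We claim that $x$ is plain. It is random because it has a guard. Each child of $x$ lies on a path from $x$ to $y$. A boundary node $z$ strictly inside this path would satisfy $z\prec y$, and hence $z\prec x$. This is impossible because $z$ is a descendant of $x$. So no arc of the path after the first one crosses, and all children of $x$ lie on the side of $y$. Since $x\in\partial A$, the claim follows.

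Joining all such pairs $x,y$ divides the forest into at most $2m-1$ segments $x_1\prec\dots\prec x_s$. In a segment, the nodes $x_2,\dots,x_{s-1}$ are binary and plain. By Lemma 1, a live support that contains one of them contains all later ones. A live pattern therefore has at most $q$ choices at $x_1$, at most $n$ on the interior of the segment, and at most 2 at $x_s$ when $s>1$. The upper bound follows.

*Lower bound.* Among the $m$ leaves, let $b$ be non-binary, let $u$ be binary and not plain, and let $p$ be binary and plain. Inequality (5) gives $N(A)\ge2^b$.

For the other two counts we use a consequence of Lemma 1. If every $x$ in a set $I$ has a path $P_x$ to $R$ with $\operatorname{cr}(P_x)\cap I=\{x\}$, then $N(A)\ge2^{|I|}$.

First let $I$ be the set of all boundary nodes that are not plain. Start $P_x$ with a crossing arc. After that, move to a child on the same side whenever there is one, move to any child otherwise, and stop on reaching $R$. Every later crossing leaves a plain node. Hence $N(A)\ge2^u$.

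Now let $Y$ be the set of the $p$ plain binary leaves. No member of $Y$ guards another. Consider each $x\in Y$ whose paths to $R$ all meet $Y$ again. At least two different nodes occur as the next member of $Y$ on these paths, since a unique one would guard $x$. Join two of them by an auxiliary edge.

The auxiliary graph has $p$ vertices and at most $p$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge p/3$. From any member of $Y$ we can now either reach $R$ without meeting $Y$ again, or proceed to a next member of $Y$ that is outside $I$. By acyclicity, every $x\in I$ has a path to $R$ that avoids $I\setminus\{x\}$. Its first arc crosses because $x$ is plain. Hence $N(A)\ge2^{p/3}$.

Finally, $\max(b,u,p/3)\ge(b+u+p)/5=m/5$. □

### 5.3 Finding a decomposition

**Proposition 7** *The chain width $k$, and a tree decomposition attaining it, can be found in time $n^{O(k)}$.*

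**Proof:** The order $\prec$ is computed by reachability tests. We try $k=1,2,\dots$ in turn. Call a set *admissible* if it is upward closed under $\prec$ and has $\mu\le k$. Such a set is determined by its minimal elements, so there are at most $(n+1)^k$ of them.

Replacing every bag of a tree decomposition by its upward closure preserves $\mu$. The result is again a tree decomposition. Indeed, each $x\prec y$ has a directed path to $y$ inside $\{z:z\preceq y\}$. That set is therefore connected, and the bags that meet it form a subtree. So if the chain width is at most $k$, some decomposition has only admissible bags.

Let $M$ be the moral graph. Consider all components $C$ of the graphs $M-S$ with $S$ admissible, including $S=\emptyset$. Let $\Gamma(C)$ be the set of neighbours of $C$ outside $C$. Call $C$ *good* if there is an admissible $S'$ that contains $\Gamma(C)$, meets $C$, and leaves only good components in $C\setminus S'$. Those components are also components of $M-S'$. Goodness can thus be decided in order of increasing $|C|$, in time $n^{O(k)}$.

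Suppose all components of $M$ are good. For each good $C$ use the bag $S'\cap(C\cup\Gamma(C))$, and recursively attach below it the decompositions for the components of $C\setminus S'$. Joining the resulting trees gives a decomposition with $\mu\le k$ in every bag.

Conversely, take a decomposition with admissible bags and root it at an added empty bag $S_0$. Let $C$ be a component of $M-S_t$ whose nodes occur only below the bag $S_t$. We show by induction on $|C|$ that $C$ is good. Let $S'$ be the highest bag that meets $C$. Every node of $\Gamma(C)$ lies in $S_t$ and in some bag meeting $C$, so it lies in $S'$. The components of $C\setminus S'$ occur only below $S'$ and are good by induction. Hence $C$ is good. Taking $S_t=S_0$ completes the proof. □

### 5.4 An algorithm

The preceding results give the following procedure.

Procedure LIVE($\mathcal N$)

- **Input:** a pruned quasi-Bayesian network $\mathcal N$.
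- **Output:** $Z$.

1. Find a tree decomposition attaining the chain width, and root it.
2. Hang each node as a leaf below a bag containing its family. Turn the result into a dtree by duplicating bags with more than two children, deleting branches that carry no node, and suppressing vertices with one child.
3. List the live patterns at each vertex of the dtree.
4. Compute their values from the leaves upward by (2) and (3).
5. Return the value at the root.

**Theorem 2** *Let $\mathcal N$ be a pruned quasi-Bayesian network of chain width $k$.*

1. *LIVE computes $Z$ in $(qn)^{O(k)}$ steps, counting an arithmetic operation as one step. For rational tables, all numbers involved have length polynomial in that of the input.*
2. *Every linear scheme for $\mathcal N$, on any dtree, has a message of length at least $2^{(k-1)/10}$.*

**Proof:** A node $x$ lies in $\partial A$ exactly when it belongs to the family of some node on each side. In the dtree of step 2, every boundary is therefore contained in a bag. By Proposition 6, every message has length at most $(2qn)^{2k}$.

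One parent of a node cannot guard another, so a node has at most $k$ parents and a table has at most $q^{k+1}$ entries. The step count now follows from Theorem 1 and Proposition 7. By (2), each message entry is a signed sum of at most $q^n$ products, each using at most one entry per table. This bounds the lengths of the numbers.

For the second item, take any dtree and let $m$ be the largest value of $\mu(\partial A)$ over its vertices. Give a leaf $x$ the bag $\{x\}\cup\pi_x$. Give an inner vertex with children $A_1,A_2$ the bag $\partial A_1\cup\partial A_2$. The bags containing a node $x$ form the smallest subtree that connects the leaves of $x$ and of its children. So this is a tree decomposition.

Its inner bags have $\mu\le2m$. Its leaf bags have $\mu\le m+1$, because $\pi_x\subseteq\partial\{x\}$. Thus $m\ge(k-1)/2$, and Proposition 6 and Theorem 1 give the bound. □

### 5.5 Influence diagrams

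Zhang's procedure EVALUATE handles the decisions from last to first. For a decision $d$ with relevant parents $\pi_d^r$, it needs the marginal potential of $\pi_d^r$ and, for each value node $v$ in the tail, that of $(v=1,\pi_d^r,d)$. At the end it needs one expectation for each remaining value node.

Each entry of these potentials is the quantity $Z$ of a pruned network in which $R$ is the set of queried nodes. The other numerical steps work directly on the resulting tables. Using LIVE for each entry gives the following.

**Corollary 1** *Consider a regular no-forgetting influence diagram with $n$ nodes and at most $q$ values per node. Suppose that, during EVALUATE, each decision has at most $\rho$ relevant parents and each of the networks just described has chain width at most $k$. Then an optimal policy and its expected value can be computed in $q^{\rho}(qn)^{O(k)}$ steps.* □

## 6 An example

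A *reader* consists of a path $x_1\to\dots\to x_s\to v$ and a set of parentless random nodes called *sources*. Each $x_i$ has at most one source as an additional parent, and each source has at least one child. The node $v$ is a value node and, unless stated otherwise, $R=\{v\}$. A reader models a process that consults unknown but persistent quantities, possibly returning to each one several times. It has no barren nodes.

### 6.1 Chain width and treewidth

If the path is binary, it is a chain under $\prec$. No two sources are adjacent in the moral graph. Bags consisting of the whole path and one source therefore show that the chain width is at most 2.

In this case the saving can be seen directly. Given the values $h$ of the sources, write $P(x_i=1\mid x_{i-1},h)=\beta_i(h)+\alpha_i(h)x_{i-1}$, with $\alpha_1=0$. Then

$$P(x_s=1)=\sum_{j=1}^s E\Big[\beta_j(h)\prod_{i>j}\alpha_i(h)\Big],$$

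and each expectation factorizes over the sources.

The treewidth, in contrast, can be linear. For a graph $G$ without isolated vertices, let $\mathcal R(G)$ be the reader with one source $h_a$ for each vertex $a$, and two consecutive path nodes $y_{ab},z_{ab}$ for each edge $ab$. The first has $h_a$ as a parent and the second has $h_b$. The moral graph contains the path $h_a,y_{ab},h_b$ for every edge, and so contains a subdivision of $G$. There are cubic graphs of linear treewidth (Grohe and Marx 2009). For these, $\mathcal R(G)$ has treewidth $\Omega(n)$.

Now add a parentless decision as a parent of every $x_i$. Corollary 1 applies with $\rho=0$ and $k=3$, so this influence diagram is evaluated in polynomial time. Eliminating its variables with full tables requires a table of size $2^{\Omega(n)}$ under every ordering.

The sources need not be independent or binary. They may form any Bayesian network of treewidth $t$, consulted in the same way by $\ell$ disjoint binary paths that end in $v$. Adding $v$ and the paths to every bag shows that the chain width after pruning is at most $t+\ell+1$.

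### 6.2 Normalization and frame size

**Theorem 3** *For readers with rational tables, computing $Z$*

1. *takes polynomial time if the $x_i$ are binary random nodes;*
2. *is #P-hard if the $x_i$ are binary quasi-random nodes;*
3. *is #P-hard if the $x_i$ are random nodes with three values.*

**Proof:** The first item follows from Theorem 2. For the others we reduce from counting the independent sets of a graph $G$, which is #P-complete (Valiant 1979, as monotone 2-SAT). Take $\mathcal R(G)$ with uniform binary sources, and let $y_{ab}$ copy $h_a$.

For the second item, let the table of $z_{ab}$ be zero when $y_{ab}=h_b=1$, and $\delta_0$ otherwise. Let the value function be 1.

For the third item, let $z_{ab}$ take the value 2 when $y_{ab}=h_b=1$, and 0 otherwise. Override these rules so that a path node takes the value 2 whenever its predecessor does. Let the value function indicate that $x_s\ne2$.

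In both cases $2^{|V(G)|}Z$ is the number of independent sets of $G$. □

### 6.3 A few quasi-random nodes

By Proposition 5 and Theorem 2, a binary reader with $r\ge1$ observed nodes can be evaluated in $n^{O(r)}$ steps. The exponent is unlikely to be replaceable by a constant.

**Theorem 4** *Computing $Z$ for binary readers with $r$ observed nodes is W[1]-hard in the parameter $r$. Consequently, unless FPT = W[1], no algorithm evaluates all binary networks of chain width $k$ in time $f(k)$ times a fixed polynomial in the input length, for any computable $f$.*

**Proof:** Let the sources be uniform bits, viewed as a vector $h$ over $\mathbb F_2$. Given a list of vectors $a_1,\dots,a_t$, put $a_{t+1}=0$ and build a stretch of the path from $t$ blocks. The first node of block $i$ resets to 0 with probability $1/i$, and otherwise copies its predecessor. The remaining nodes of the block add modulo 2, one at a time, the sources in the support of $a_i+a_{i+1}$.

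The last reset occurs in block $i$ with probability $\frac1i\prod_{j=i+1}^t(1-\frac1j)=\frac1t$. In that case the sum telescopes and the stretch ends with the value $\langle a_i,h\rangle$. The first block always resets, so stretches can be concatenated.

Build one stretch for each of $r$ lists $L_1,\dots,L_r$, and observe that every stretch ends in 0. With $b_j$ drawn independently and uniformly from $L_j$,

$$Z=E\prod_{j=1}^r\frac{1+(-1)^{\langle b_j,h\rangle}}2=2^{-r}\sum_{J\subseteq\{1,\dots,r\}}\Pr\Big[\sum_{j\in J}b_j=0\Big].$$

Deciding whether a graph with parts $V_1,\dots,V_\kappa$ has a clique with one vertex in each part is W[1]-hard in $\kappa$ (Fellows et al 2009). Given such a graph with $\kappa\geq2$, create a source $(u,j)$ for every $u\in V_i$ and $j\ne i$. Use $r=\kappa+\binom\kappa2$ lists, which we may assume to be nonempty.

- The list for $i$ has, for each $u\in V_i$, the vector with support $\{(u,j):j\ne i\}$.
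- The list for $\{i,j\}$ has, for each edge $uu'$ with $u\in V_i$ and $u'\in V_j$, the vector with support $\{(u,j),(u',i)\}$.

The coordinates in $V_i\times\{j\}$ cancel exactly when the lists for $i$ and $\{i,j\}$ are both absent from $J$, or are both present and select the same vertex of $V_i$. So a sum over a nonempty $J$ vanishes exactly when all lists are present and their selections form a clique. Therefore

$$2^rZ=1+\frac{\text{number of such cliques}}{|L_1|\cdots|L_r|}.$$

The construction takes polynomial time, and its chain width is at most $2(r+1)$ by Proposition 5. □

## 7 Comparisons with existing methods

### 7.1 Methods that use the graph

The fusion algorithm (Shenoy 1992) and strong junction trees (Jensen et al 1994) have costs governed by constrained elimination widths. Zhang (1996), lazy propagation (Madsen and Jensen 1999) and multi-operator cluster DAGs (Pralet et al 2006) also use normalization, to discard barren variables. On the diagrams of Section 6.1 there is one value node and nothing is barren, so the width bounds of all these methods are exponential.

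We know of no earlier structural criterion that gives polynomial-time exact inference, for arbitrary tables, on pruned networks of bounded in-degree and linear treewidth.

The conditional lower bounds in terms of treewidth concern different problems. Chandrasekaran et al (2008) allow unnormalized potentials, and Kwisthout et al (2010) allow large frames and evidence. When all nodes are quasi-random, or none is binary, chain width reduces to treewidth plus one. The new tractable cases occur when many nodes are binary and few are observed.

### 7.2 Methods that use the tables

Treewidth can also be beaten by restricting the tables. Examples are noisy-or models (Heckerman 1989), causal independence (Zhang and Poole 1996) and functional dependencies (Darwiche 2020). LIVE places no such restriction on them. Conversely, the lower bound in Theorem 1 does not apply to a method that needs to be correct only for special tables.

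### 7.3 Sources of the techniques

The basis of Section 3 is not new. It underlies the signal probability polynomials of Parker and McCluskey (1975), the coordinates of Collins and Gisin (2004) for no-signalling distributions, and the Möbius parameters of Drton and Richardson (2008). The closest algorithmic use we know is that of Shpitser et al (2011), who eliminate variables in a Möbius parameterization of causal models with hidden variables. Changing basis to expose cancellation is also the idea behind holographic algorithms (Valiant 2008).

Measuring an optimal message by a matrix rank follows Nisan (1991). Bodlaender et al (2015) used ranks to shrink tables on tree decompositions. Dominator-like structure appears in the supergates of Seth et al (1985), where it confines conditioning to regions of a circuit.

Measuring a bag by a cover is borrowed from hypertree width (Gottlob et al 2002). The recursion in Proposition 7 is that of Arnborg et al (1987). The auxiliary graph in Proposition 6 adapts an argument of Daligault and Thomassé (2009) for directed trees with many leaves.

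The contributions of this paper are the exact rank formula, chain width with its algorithm and lower bound, and the separations in Section 6.

## 8 Conclusions

Pruning does not exhaust the value of normalization. For linear schemes, the remaining value is described exactly by the live patterns. It amounts to at most one value per variable, and for binary variables that can turn exponential messages into polynomial ones. As a result, networks of bounded chain width admit polynomial-time inference for all tables. The same holds for influence diagrams with boundedly many relevant parents per decision whose inference subproblems have bounded chain width.

The optimality results are restricted to linear schemes on a fixed dtree. They do not cover methods that choose different decompositions in different branches of a computation, and we do not claim that large chain width implies hardness for every algorithm.
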